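\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\hM{\widehat{\mathcal M}}
\def\mE{\mathrm E}
\def\mP{\mathrm P}
\def\md{\mathrm d}
\def\rT{\mathrm T}
\def\FP{\mathrm{FP}}
\def\FN{\mathrm{FN}}
\def\FNany{\mathrm{FN}_{\mathrm{any}}}

\title{Conditional Screening on Noise Variables with Survival Outcomes: Sharp Bounds for Randomly Located Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional screening can recover biomarkers that have no marginal association with survival, but it needs a conditioning set. Simulations have suggested that inactive covariates can serve as that set. We determine how many are needed in the Cox model when the $w$ unknown effects $a$ are located at random in a large pool of candidates. We assume independent censoring, coefficients of bounded $\ell_1$ norm, and sub-Gaussian covariates with bounded variances and covariance eigenvalues bounded away from zero. If the covariates are Gaussian or $\|a\|_2$ is below a constant, conditioning on $q\ge w$ random covariates detects effects that are large compared with $\|a\|_2/\sqrt q$. For effects of comparable size, both error rates are then $O(w/q)$, and the probability of missing any effect is $O(w^2/q)$. In samples of size $n$ these bounds hold for effects above $n^{-\kappa}$ and at most $n^\nu$ conditioning variables, where $\kappa,\nu<1/2$. For the worst-case sum of the two errors, all three orders are optimal among rules that judge each candidate from the outcome, the candidate itself and $q$ covariates chosen in advance. Without the restriction to Gaussian covariates or small effects the guarantee fails for every $q$, because a noise variable can absorb the whole effect of an active one.
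\end{abstract}

\section{Introduction}

Genomic studies of cancer prognosis record thousands of biomarkers on a few hundred patients, and the analysis usually starts by discarding most of the biomarkers. Sure independence screening \citep{FanLv} and its versions for the Cox model \citep{FanFengWu,ZhaoLi} do this by examining the candidates one at a time. When biomarkers are strongly correlated, such screening can retain nearly all the inactive ones. It can also lose \emph{hidden} variables, whose effects are cancelled marginally by the effects of others.

One remedy is to adjust every candidate for a common set of covariates. This was proposed for generalized linear models by \cite{Barut}, and for survival outcomes by \cite{HKL} under the name Cox conditional screening (CoxCS). The conditioning set is meant to come from earlier studies. The theory of CoxCS takes its quality as given: it assumes that the set makes the active and inactive variables conditionally independent, and that it leaves each active variable with a visible conditional signal.

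Both papers also report that the set need not contain any active variable. In Figure 1(D) of \cite{HKL}, four noise variables help to expose a hidden variable, and the authors suggest that they act as surrogates. In that example the covariates are standard Gaussian with all correlations equal to $1/2$, and the nonzero coefficients are $(1,1,1,1,1,-2.5)$. Regress the linear predictor on one candidate and $q$ noise variables. The coefficient of the candidate is $2.5/(q+2)$ if it is inactive, and $-2.5q/(q+2)$ if it is the hidden sixth variable. The hidden variable thus gains a factor $q$. \cite{Barut} computed, for equal correlations, how conditioning reduces the largest eigenvalue. Both calculations rely on there being a single common factor. We know of no result that says whether the phenomenon is general, or how many noise variables it takes.

We answer these questions for effects $a=(a_1,\ldots,a_w)$ that are located at random among many candidates. The covariates may have any sub-Gaussian law with bounded variances and covariance eigenvalues bounded away from zero. The largest eigenvalue and the number of latent factors are unrestricted. Censoring is independent and the coefficients have bounded $\ell_1$ norm. There are three findings.

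First, if the covariates are Gaussian or $\|a\|_2$ is below a constant, then CoxCS with $q\ge w$ random conditioning variables resolves effects down to the order $\|a\|_2/\sqrt q$. For effects of comparable size, $q\gg w$ gives vanishing error rates and $q\gg w^2$ gives sure screening. The sample version covers effects above $n^{-\kappa}$ and at most $n^\nu$ conditioning variables, for any $\kappa,\nu<1/2$.

Second, in the worst case none of these three thresholds can be improved by another screening statistic or by another advance choice of $q$ conditioning covariates, whatever the sample size.

Third, the restriction to Gaussian covariates or small effects cannot be dropped. For every $q$ there is a bounded design, with regularity constants free of $q$, in which CoxCS assigns the population coefficient zero to an active variable with probability at least $1/200$. The same construction shows that Theorems 1 and 2 in the arXiv version of \cite{HKL} do not hold as stated. Our proofs do not use those theorems.

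Hidden variables can also be sought by estimating a factor model \citep{Wang,FanKeWang,Xu}, which requires such a model to hold, or by joint and iterative fitting \citep{Huang,Yang,HongZhengLi}. \cite{TianFeng} use the outcome to compare many random subsets of covariates. These methods let the decision on one candidate depend on all the others, and our lower bounds do not apply to them. The idea closest to ours is the pinning lemma \citep{Montanari,RaghavendraTan}, by which conditioning on a random set of discrete variables makes most remaining pairs nearly independent. Here the conditioning variables only enter the linear predictor of a misspecified Cox model, and the third finding shows that this difference matters. Random supports were used in the analysis of the lasso by \cite{CandesPlan}.

Section 2 describes the model and the procedure. Section 3 gives the guarantees, and Section 4 gives the lower bounds and the examples behind them. Section 5 discusses the limitations. All proofs are in the Appendix.

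\section{Model}

\subsection{The Cox Model with Randomly Located Effects}

Let $T$ be a survival time, $C$ a censoring time and $Z$ a covariate vector. We observe $n$ independent copies of $(X,\delta,Z)$, where $X=\min(T,C)$ and $\delta=I[T\le C]$. The hazard of $T$ is
\[
\lambda(t;Z)=\lambda_0(t)\exp(\alpha^{\rT}Z),\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,\md s .
\]
The covariates consist of a set $\cK$ of known markers, which may be empty, and a pool $\cP$ of $p$ candidates. We fix the law of $Z$, the coefficients $\alpha_{\cK}$ and nonzero effects $a=(a_1,\ldots,a_w)$. Before the data are generated, distinct indices $J_0,J_1,\ldots,J_w$ are drawn uniformly from $\cP$. We put $\alpha_{J_k}=a_k$ for $k\ge1$, and all other coefficients in the pool are zero. Thus $J_0$ is a typical inactive candidate.

A statement that holds with high probability is therefore a statement about most placements of the effects in a given design. If the law of $Z$ is invariant under permutations of the pool, as with equal correlations, then it is a statement about every placement.

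\subsection{Cox Conditional Screening on Noise Variables}

Draw a subset $\cN\subset\cP$ of size $q$ uniformly, independently of everything else, and let $\cC=\cK\cup\cN$. For each $j\notin\cC$, maximize the partial likelihood of the Cox model with covariates $\cC\cup\{j\}$. Let $\widehat\beta_j$ be the fitted coefficient of $Z_j$, set to zero if there is no unique maximizer. For a threshold $\gamma>0$, the procedure retains $\cC$ together with
\[
\hM=\{j\notin\cC:|\widehat\beta_j|\ge\gamma\}.
\]
This is CoxCS, with noise variables added to the conditioning set. We measure its errors by
\[
\FP=\mP(J_0\in\hM),\qquad \FN_k=\mP(J_k\notin\hM\cup\cN),
\]
\[
\FNany=\mP(J_k\notin\hM\cup\cN\text{ for some }k\ge1).
\]
The false selection rate $\FP$ is the expected fraction of the inactive candidates that belong to $\hM$. Sure screening means that $\FNany\to0$.

\section{Theoretical Results}

\subsection{Definitions and Basic Properties}

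Write $\Sigma$ for the covariance matrix of $Z$ and $\|v\|_\Sigma^2=v^{\rT}\Sigma v$. Let $\tau$ be the end of follow-up, and put
\[
h_t(\alpha,\beta)=\exp\{\beta^{\rT}Z-\Lambda_0(t)e^{\alpha^{\rT}Z}\},\qquad \mu(\md t)=\mP(C\ge t)\lambda_0(t)\,\md t .
\]
Up to an additive constant, the population negative log partial likelihood at $\beta$, when the true coefficient is $\alpha$, is
\begin{equation}\label{eq:L}
L_\alpha(\beta)=\int_0^\tau\Big[\mE\{h_t(\alpha,\alpha)\}\log\mE\{h_t(\alpha,\beta)\}-\mE\{\beta^{\rT}Z\,h_t(\alpha,\alpha)\}\Big]\mu(\md t).
\end{equation}
Here the expectations are over $Z$ only. This function is convex, and $\nabla L_\alpha(\alpha)=0$.

\begin{definition}
Among vectors supported on an index set $\cS$, let $\beta(\cS,\alpha)$ minimize $L_\alpha$ and let $b(\cS,\alpha)$ minimize $\|b-\alpha\|_\Sigma$. Put $\Delta(\cS,\alpha)=\|b(\cS,\alpha)-\alpha\|_\Sigma$. The population screening coefficient of $j\notin\cC$ is $\beta_j=\beta_j(\cC\cup\{j\},\alpha)$.
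\end{definition}

The vector $\beta(\cS,\alpha)$ is the usual target of a misspecified Cox fit \citep{Struthers,LinWei}, and $\beta_j$ is the population quantity studied by \cite{HKL}. The vector $b(\cS,\alpha)$ is its least squares counterpart.

\begin{definition}
Let $\cE$ be the event that $\cN$ contains none of $J_0,\ldots,J_w$. When $p>q+w$, we write $\mP_*$ and $\mE_*$ for probability and expectation given $\cE$.
\end{definition}

A union bound gives $\mP(\cE^c)\le(w+1)q/p$. This is at most $2/q$ when $w\le q$ and $p\ge q^3$.

\subsection{Regularity Conditions}

Fix a constant $K\ge1$. Throughout, $c$ and $M$, with or without numerical subscripts, denote positive constants that depend only on $K$.

\begin{condition}\label{c:Z}
The covariates have mean zero and variances at most $K$, and the smallest eigenvalue of $\Sigma$ is at least $1/K$. Moreover, $\mE\exp(v^{\rT}Z)\le\exp(K\|v\|_\Sigma^2)$ for all $v$.
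\end{condition}

\begin{condition}\label{c:alpha}
$\|\alpha\|_1\le K$.
\end{condition}

\begin{condition}\label{c:cens}
The censoring time is independent of $(T,Z)$, with $C\le\tau$ and $\mP(C=\tau)\ge1/K$. Also $1/K\le\Lambda_0(\tau)\le K$.
\end{condition}

\begin{condition}\label{c:weak}
Either $Z$ is Gaussian or $\|a\|_2\le c_0$, where $c_0$ is the constant chosen in the proof of Theorem \ref{t:active}.
\end{condition}

Condition \ref{c:Z} allows linear factor models with any number of independent, uniformly sub-Gaussian factors and errors. It neither implies nor follows from boundedness of the covariates. We assume neither conditional independence nor a conditional signal strength.

\begin{remark}\label{r:weak}
We have $\|a\|_2^2\le K\max_k|a_k|$. Hence Condition \ref{c:weak} holds for large $n$ if the unknown effects are $O(n^{-\kappa})$ with $\kappa>0$. It also holds if $\cK$ contains the $\lceil K^2/c_0^2\rceil$ coefficients of largest absolute value, a number that does not grow with $n$, $p$ or $w$.
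\end{remark}

\subsection{Properties on Population Level}

The first result compares the Cox fit with least squares. The proportionality in its third part is an instance of the principle of \cite{LiDuan}.

\begin{lemma}\label{l:fit}
Suppose Conditions \ref{c:Z}--\ref{c:cens} hold. For every $\cS$, the vector $\beta(\cS,\alpha)$ exists, is unique, and has the following properties.
\begin{enumerate}
\item $\|\beta(\cS,\alpha)-\alpha\|_\Sigma\le M\Delta(\cS,\alpha)$.
\item If $j\in\cS$ and $\alpha'$ is obtained from $\alpha$ by setting $\alpha_j$ to zero, then
\[
|\beta_j(\cS,\alpha)-\beta_j(\cS,\alpha')-\alpha_j|\le M_1|\alpha_j|\,\Delta(\cS,\alpha).
\]
\item If $Z$ is Gaussian, then $\beta(\cS,\alpha)=s\,b(\cS,\alpha)$ for some scalar $s\ge c$.
\end{enumerate}
\end{lemma}

An inactive candidate is exchangeable with the $q$ noise variables fitted alongside it. On average it therefore receives a share $1/(q+1)$ of their total squared coefficient, and Lemma \ref{l:fit} controls that total.

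\begin{theorem}\label{t:null}
Suppose Conditions \ref{c:Z}--\ref{c:cens} hold and $q\ge w$. Then
\[
\mE_*[\beta_{J_0}^2]\le M\|a\|_2^2/q .
\]
\end{theorem}

An active candidate becomes exchangeable with the noise variables once its own effect is removed. Restoring the effect gives the next result.

\begin{theorem}\label{t:active}
Suppose Conditions \ref{c:Z}--\ref{c:weak} hold and $q\ge w$. There is a constant $c_1$ such that, for $1\le k\le w$,
\[
\mP_*\big(\beta_{J_k}/a_k<c_1\big)\le\frac{M\|a\|_2^2}{q\,a_k^2}.
\]
\end{theorem}

\subsection{Properties on Sample Level}

\begin{theorem}\label{t:sample}
Fix $\kappa,\nu\in(0,1/2)$. Suppose Conditions \ref{c:Z}--\ref{c:cens} hold, $q\ge\max(w,2)$, $p\ge q^3$ and $|\cC|\le n^\nu$. Let $n^{-\kappa}\le\theta\le\|a\|_2$ and $\gamma=c_1\theta/2$. The following hold for $n\ge n_0(K,\kappa,\nu)$.
\begin{enumerate}
\item $\FP\le M\|a\|_2^2/(q\theta^2)$.
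\item Under Condition \ref{c:weak}, $\FN_k\le M\|a\|_2^2/(q\theta^2)$ for each $k$ with $|a_k|\ge\theta$.
\item Under Condition \ref{c:weak}, if $\theta\le|a_k|\le2\theta$ for all $k$, then
\[
\FP+\max_k\FN_k\le M\frac wq,\qquad \FP+\FNany\le M\frac{w^2}q .
\]
\end{enumerate}
\end{theorem}

The theorem places no upper bound on $p$ or on the largest eigenvalue of $\Sigma$.

\section{Lower Bounds and Examples}

In this section $\cK$ is empty. We compare CoxCS with all procedures that use the same amount of information about each candidate.

\begin{definition}
A \emph{local rule of size $q$} has a random seed that is independent of the positions $J_0,\ldots,J_w$ and of the data. From the seed it chooses a set $\cN\subset\cP$ of size $q$. Whether $j\notin\cN$ belongs to $\hM$ is decided by an arbitrary measurable function of $j$, the seed and $(X_i,\delta_i,Z_{i,\cN},Z_{i,j})_{i\le n}$.
\end{definition}

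The error rates are defined as before. CoxCS is a local rule. So are its Wald and likelihood ratio versions, when the conditioning set and the threshold are chosen in advance. We use three designs.

\medskip\noindent\emph{Example} 1 (diffuse factors).
Let $d=2q+4$ and $Z_j=g_j^{\rT}F+e_j$, where the $d$ coordinates of $F$ and the $e_j$ are independent standard normal variables. The loadings are fixed vectors with $\|g_j\|_2\le3$.

\medskip\noindent\emph{Example} 2 (Gaussian clusters).
Form $d=2(q+w)$ clusters of $\lfloor p/d\rfloor$ candidates each. For $j$ in cluster $m$ let $Z_j=F_m+e_j$, with independent standard normal $F_m$ and $e_j$. Any leftover candidates are independent $N(0,2)$ variables. The first $\lceil w/2\rceil$ effects equal $\theta>0$, and the others equal $-2\theta$.

\medskip\noindent\emph{Example} 3 (clusters with two patient subgroups).
Let $D$ be uniform on $\{0,1\}$, let $A_1,\ldots,A_{2q}$ and the $e_j$ be uniform on $\{-1,1\}$, and let all of these be independent. There are $2q$ clusters of equal size. Cluster $m$ contains equally many candidates of each of the three types
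\[
\text{I: } A_m+\sigma e_j,\qquad
\text{II: } A_mI[D=0]+\sigma e_j,\qquad
\text{III: } (x_D+s)A_m+\sigma e_j .
\]
The effects are $a=(1,1)$, the baseline hazard is $1$, and $C=\tau$.

\medskip
Examples 1 and 2 satisfy Condition \ref{c:Z} for any $K\ge10$. Being Gaussian, they also satisfy Condition \ref{c:weak}.

\begin{theorem}\label{t:lower}
Fix any sample size, any baseline hazard and censoring law satisfying Condition \ref{c:cens}, and any local rule of size $q$.
\begin{enumerate}
\item Let $q\ge\max(w,2)$ and $p\ge q^3$. For every $a$ and $1\le k\le w$, there are loadings in Example 1 for which
\[
\FP+\FN_k\ge1-\frac{8\sqrt q\,|a_k|}{\|a\|_2}-\frac3q .
\]
\item Let $w\ge2$ and $p\ge4(q+w)$. In Example 2,
\[
\FP+\FN_1\ge\frac1{600}\,\frac{w}{q+w},\qquad
\FP+\FNany\ge\frac1{600}\,\frac{w^2}{q+w^2}.
\]
\end{enumerate}
\end{theorem}

By part 1, an effect of size $o(\|a\|_2/\sqrt q)$ cannot in the worst case be screened better than by guessing, as $q\to\infty$. This holds for every effect vector, and it matches the resolution in Theorem \ref{t:sample}. In part 2 the design does not depend on the rule, so the bound also covers rules that know the covariate law and choose $\cN$ accordingly.

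Now take $K\ge10$ and $w\ge2$ effects with sizes in $[\theta,2\theta]$, where $2w\theta\le K$. Under Conditions \ref{c:Z}--\ref{c:weak} and in the range of Theorem \ref{t:sample}, the two theorems give the following for local rules. Both error rates can vanish uniformly over designs and effects if and only if $q/w\to\infty$. Uniform sure screening with a vanishing false selection rate is possible if and only if $q/w^2\to\infty$. The second threshold comes from a birthday coincidence: two effects can cancel in a cluster that $\cN$ has missed.

The last result shows that Condition \ref{c:weak} cannot be deleted.

\begin{theorem}\label{t:strong}
There are numbers $\tau,\sigma>0$ and $x_0,x_1,s,K$, none depending on $q$, for which Example 3 satisfies Conditions \ref{c:Z}--\ref{c:cens} and has the following properties.
\begin{enumerate}
\item For every $q\ge2$ and every sufficiently large multiple $p$ of $6q$,
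\[
\mP(J_1\notin\cN,\ \beta_{J_1}=0)\ge1/200 .
\]
If also $q\le n^\nu$ and $\gamma\ge n^{-\kappa}$ for fixed $\kappa,\nu\in(0,1/2)$, then CoxCS has $\FN_1\ge1/400$ for large $n$.
\item Let $Z_1$ and $Z_3$ be of types I and III in one cluster, and let $Z_2$ be of type II in another. In the three-variable model with hazard $\exp(Z_1+Z_2)$ and $\cC=\{3\}$, both $Z_1$ and $Z_2$ have nonzero linear partial covariance with $\delta$ given $Z_3$, but $\beta_1=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The partial covariance in part 2 is the signal in Condition 2.4 of \cite{HKL}. The three covariates are bounded and centered, and their Condition 2.3 holds because no inactive variable lies outside $\cC$. Their Theorems 1 and 2 would therefore give $\beta_1\ne0$, so those theorems need a further assumption. The least squares coefficient of $Z_1$ in this model is exactly $1$. The Cox coefficient vanishes because the omitted variable $Z_2$ makes the apparent effect of $Z_1$ differ between the subgroups, and $Z_3$ reproduces that difference.
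\end{remark}

\section{Discussion}

For randomly located effects and under Conditions \ref{c:Z}--\ref{c:cens}, our guarantees need prior knowledge of only a bounded number of the largest effects, and of none if the covariates are Gaussian. Noise variables can make up the rest of the conditioning set. How many are needed is governed by the effects, and does not grow with the number of latent factors.

The results have three limitations. First, some assumption on the placement is unavoidable. If effects $\theta$ and $-2\theta$ are deliberately put on an isolated Gaussian pair with equal variances and correlation $1/2$, the first stays hidden unless $\cN$ meets that pair. Second, the false selection rate is a fraction of the pool, so the retained set can still be much larger than $n$. Third, our sample bound needs fewer than $\sqrt n$ conditioning variables. It therefore gives sure screening only when $w$ grows like a power of $n$ below $1/4$, or more slowly. The population bounds and the lower bounds have no such restriction.

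Theorem \ref{t:strong} concerns CoxCS with a prescribed $q$. We do not know whether another local rule attains the rates of Theorem \ref{t:sample} without Condition \ref{c:weak}.

\section{Appendix}

\subsection{Proof of Lemma \ref{l:fit}}

Write $H(\alpha,\beta)=\nabla^2L_\alpha(\beta)$. We first bound this matrix.

\begin{lemma}\label{l:hess}
Suppose Conditions \ref{c:Z} and \ref{c:cens} hold. For each $R>0$ there is $B=B(K,R)\ge1$ such that, whenever $\alpha,\beta,\alpha',\beta'$ have $\Sigma$-norm at most $R$,
\begin{gather}
B^{-1}\Sigma\preceq H(\alpha,\beta)\preceq B\Sigma,\label{eq:H1}\\
|u^{\rT}\{H(\alpha,\beta)-H(\alpha',\beta')\}v|\le B\big(\|\alpha-\alpha'\|_\Sigma+\|\beta-\beta'\|_\Sigma\big)\|u\|_\Sigma\|v\|_\Sigma\label{eq:H2}
\end{gather}
for all $u$ and $v$.
\end{lemma}

\begin{proof}
In this proof, constants depend on $K$ and $R$. Take $\|u\|_\Sigma=\|v\|_\Sigma=1$, and put $U=u^{\rT}Z$, $V=v^{\rT}Z$ and $h=h_t(\alpha,\beta)$. A tilde denotes evaluation at an independent copy of $Z$. Differentiating \eqref{eq:L} twice gives
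\begin{equation}\label{eq:H}
u^{\rT}H(\alpha,\beta)v=\int_0^\tau\mE\{h_t(\alpha,\alpha)\}\,\frac{\mE[(U-\tilde U)(V-\tilde V)h\tilde h]}{2(\mE h)^2}\,\mu(\md t).
\end{equation}
The mass of $\mu$ lies in $[K^{-2},K]$. By Condition \ref{c:Z}, each fixed moment of $U$, $V$, $e^{\alpha^{\rT}Z}$ and $h\le e^{\beta^{\rT}Z}$ is bounded by a constant.

Let $\Omega=\{|\alpha^{\rT}Z|\le x,\ |\beta^{\rT}Z|\le x\}$. Then $\mP(\Omega^c)\le2R^2/x^2$, and $h\ge\exp(-x-Ke^x)$ on $\Omega$. Choose the constant $x$ so large that $\mP(\Omega)\ge1/2$ and
\[
\mE\big[(V-\tilde V)^2I[\Omega\cap\tilde\Omega]\big]\ge2-\big\{4R^2x^{-2}\,\mE(V-\tilde V)^4\big\}^{1/2}\ge1 .
\]
It follows that $\mE h$, $\mE h_t(\alpha,\alpha)$ and $\mE[(V-\tilde V)^2h\tilde h]$ are bounded below by a positive constant. H\"older's inequality bounds them above. This proves \eqref{eq:H1}.

Along the segment from $(\alpha,\beta)$ to $(\alpha',\beta')$, with direction $(\dot\alpha,\dot\beta)$, the derivative of $h$ is
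\[
h\,\{\dot\beta^{\rT}Z-\Lambda_0(t)e^{\alpha^{\rT}Z}\dot\alpha^{\rT}Z\},
\]
evaluated at the current point. By H\"older's inequality, each of the three expectations in \eqref{eq:H} is bounded, and its derivative is bounded by a constant times $\|\dot\alpha\|_\Sigma+\|\dot\beta\|_\Sigma$. The denominator is bounded below, so \eqref{eq:H2} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:fit}]
Write $b=b(\cS,\alpha)$ and $\Delta=\Delta(\cS,\alpha)$. Each of $\|\alpha\|_\Sigma$, $\|b\|_\Sigma$ and $\Delta$ is at most $K^{3/2}$.

\emph{Part 1.} Put $x=\|\beta-\alpha\|_\Sigma$. We have $L_\alpha(\beta)-L_\alpha(\alpha)\ge c\min(x^2,x)$, by \eqref{eq:H1} for $x\le1$ and then by convexity for $x>1$. So a minimizer exists, and it is unique because the Hessian is positive definite everywhere. Also $L_\alpha(b)-L_\alpha(\alpha)\le M\Delta^2$ by \eqref{eq:H1}. At the minimizer, therefore, $\min(x^2,x)\le M\Delta^2$. As $\Delta$ is bounded, this gives $x\le M\Delta$.

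\emph{Part 2.} Since $j\in\cS$, we have $\Delta(\cS,\alpha')=\Delta$. Put
\[
u=\beta(\cS,\alpha')-\alpha',\qquad v=\alpha+u-\beta(\cS,\alpha).
\]
Then $\|u\|_\Sigma\le M\Delta$ by part 1. The vector $v$ is supported on $\cS$, and $|v_j|$ is the quantity to be bounded. All the vectors involved have $\Sigma$-norm at most $M$, so Lemma \ref{l:hess} applies. The gradients $\nabla L_\alpha(\beta(\cS,\alpha))$ and $\nabla L_{\alpha'}(\alpha'+u)$ vanish on $\cS$. Hence
\begin{align*}
c\|v\|_\Sigma^2&\le v^{\rT}\nabla L_\alpha(\alpha+u)=v^{\rT}\{\nabla L_\alpha(\alpha+u)-\nabla L_{\alpha'}(\alpha'+u)\}\\
&=\int_0^1v^{\rT}\{H(\alpha,\alpha+su)-H(\alpha',\alpha'+su)\}u\,\md s\le M|\alpha_j|\,\|u\|_\Sigma\|v\|_\Sigma .
\end{align*}
The second line uses $\nabla L_\alpha(\alpha)=\nabla L_{\alpha'}(\alpha')=0$. The claim follows from $|v_j|\le\sqrt K\|v\|_\Sigma$.

\emph{Part 3.} Write a vector supported on $\cS$ as $sb+v$ with $v^{\rT}\Sigma b=0$. Then $v^{\rT}\Sigma\alpha=0$ as well, so $v^{\rT}Z$ is independent of $(b^{\rT}Z,\alpha^{\rT}Z)$. By \eqref{eq:L},
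\[
L_\alpha(sb+v)=L_\alpha(sb)+\tfrac12\mP(\delta=1)\|v\|_\Sigma^2 .
\]
The minimizer is thus a multiple of $b$, and we may assume $b\ne0$. The gradient $\nabla L_\alpha(0)$ is the expectation of $Z$ times a function of $\alpha^{\rT}Z$. By Gaussian regression it equals $-\zeta\Sigma\alpha$ for a scalar $\zeta$. With $B=B(K,K^{3/2})$,
\[
\zeta\|\alpha\|_\Sigma^2=\alpha^{\rT}\{\nabla L_\alpha(\alpha)-\nabla L_\alpha(0)\}\ge B^{-1}\|\alpha\|_\Sigma^2 .
\]
The convex function $s\mapsto L_\alpha(sb)$ has derivative $-\zeta\|b\|_\Sigma^2$ at zero, and second derivative at most $B\|b\|_\Sigma^2$ on $[0,1]$. Its minimizer is therefore at least $B^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:null}}

\begin{proof}
List $\cN$ in random order as $N_1,\ldots,N_q$. Put $N_0=J_0$ and $\cS=\cC\cup\{J_0\}$. Under $\mP_*$, the sequence $(N_0,\ldots,N_q,J_1,\ldots,J_w)$ is a uniform sample without replacement from $\cP$. Permuting $N_0,\ldots,N_q$ changes neither $\cS$ nor $\alpha$, and $\alpha$ vanishes at these indices. By Lemma \ref{l:fit},
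\[
(q+1)\,\mE_*[\beta_{J_0}^2]=\mE_*\sum_{i=0}^q\beta_{N_i}(\cS,\alpha)^2\le K\,\mE_*\|\beta(\cS,\alpha)-\alpha\|_\Sigma^2\le M\,\mE_*[\Delta(\cS,\alpha)^2].
\]
Consider the vector that agrees with $\alpha$ on $\cK$, equals $a_k$ at $N_k$ for $1\le k\le w$, and is zero elsewhere. It is supported on $\cS$, so
\[
\Delta(\cS,\alpha)^2\le\sum_{k,l=1}^wa_ka_l\,(\Sigma_{J_kJ_l}-\Sigma_{J_kN_l}-\Sigma_{N_kJ_l}+\Sigma_{N_kN_l}).
\]
For $k\ne l$, exchanging $J_k$ and $N_k$ preserves the distribution and reverses the sign of the summand, so its mean is zero. The terms with $k=l$ sum to at most $4K\|a\|_2^2$. This proves the theorem.
\end{proof}

The same proof applies to the least squares coefficient, and gives
\begin{equation}\label{eq:LS}
\mE_*\big[b_{J_0}(\cC\cup\{J_0\},\alpha)^2\big]\le M\|a\|_2^2/q .
\end{equation}

\subsection{Proof of Theorem \ref{t:active}}

\begin{proof}
Let $j=J_k$ and $\cS=\cC\cup\{j\}$, and let $\alpha'$ be $\alpha$ with the effect $a_k$ removed. For $\alpha'$, the index $j$ plays the role of $J_0$. By Theorem \ref{t:null} and \eqref{eq:LS},
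\begin{equation}\label{eq:removed}
\mE_*[\beta_j(\cS,\alpha')^2]+\mE_*[b_j(\cS,\alpha')^2]\le M\|a\|_2^2/q .
\end{equation}

Suppose first that $Z$ is Gaussian. By linearity, $b_j(\cS,\alpha)=a_k+b_j(\cS,\alpha')$. By \eqref{eq:removed} and Markov's inequality, $b_j(\cS,\alpha)/a_k\ge1/2$ except with probability at most $M\|a\|_2^2/(qa_k^2)$. Part 3 of Lemma \ref{l:fit} completes this case.

For general $Z$, we show that $\Delta(\cS,\alpha)$ is small with high probability. Let $\Gamma_{lm}$ be the covariance of the residuals of $Z_{J_l}$ and $Z_{J_m}$ after linear regression on $Z_{\cN}$. Since $\cK\cup\cN\subset\cS$,
\[
\Delta(\cS,\alpha)^2\le\sum_{l,m=1}^wa_la_m\Gamma_{lm}\le K\|a\|_2^2+Q,\qquad Q=\sum_{l\ne m}a_la_m\Gamma_{lm}.
\]
For $l\ne m$, the ratio $\Gamma_{lm}/\Gamma_{mm}$ is the coefficient of $Z_{J_m}$ in the regression of $Z_{J_l}$ on $(Z_{\cN},Z_{J_m})$. Apply \eqref{eq:LS} with no known markers and a single effect equal to one. As $\Gamma_{mm}\le K$, we get $\mE_*[\Gamma_{lm}^2]\le M/q$. Minkowski's inequality and Condition \ref{c:alpha} then give $\mE_*[Q^2]\le M/q$.

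Define $c_0$ by $Kc_0^2=1/(32M_1^2)$. If $\|a\|_2\le c_0$, then
\[
\mP_*\{M_1\Delta(\cS,\alpha)>1/4\}\le\mP_*\{Q>1/(32M_1^2)\}\le M/q .
\]
By \eqref{eq:removed}, $|\beta_j(\cS,\alpha')|>|a_k|/4$ has probability at most $M\|a\|_2^2/(qa_k^2)$. Outside these two events, part 2 of Lemma \ref{l:fit} gives $|\beta_j-a_k|\le|a_k|/2$. Since $\|a\|_2^2/a_k^2\ge1$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:sample}}

\begin{lemma}\label{l:est}
Suppose Conditions \ref{c:Z}--\ref{c:cens} hold, and fix $\nu\in(0,1/2)$ and $\epsilon>0$. Let $n\ge n_0(K,\nu,\epsilon)$. For any fixed $\alpha$, any $\cS$ of size $m\le2n^\nu$ and any $j\in\cS$, the following holds with probability at least $1-1/n$. The partial likelihood on $\cS$ has a unique maximizer, and its $j$th coordinate is within $n^{\epsilon-1/2}$ of $\beta_j(\cS,\alpha)$.
\end{lemma}

\begin{proof}
Write $\xi\prec r_n$ if, for all $\epsilon',A>0$, we have $\mP(|\xi|>n^{\epsilon'}r_n)\le n^{-A}$ for $n\ge n_0(K,\nu,\epsilon',A)$. This relation is preserved under products, and under maxima of polynomially many terms. Let $\mE_n$ denote the sample mean. If $V$ is a function of one observation and each moment of $V$ is bounded in terms of $K$ and its order, then
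\begin{equation}\label{eq:EP}
\max_i|V_i|\prec1,\qquad \sup_t\big|(\mE_n-\mE)\{VI[X\ge t]\}\big|\prec n^{-1/2}.
\end{equation}
The first claim follows from Markov's inequality. For the second, symmetrize and order the observations by $X_i$. The inequalities of Doob and Khintchine then bound the $r$th moment of the supremum by a constant times $n^{-r/2}$, for every $r\ge2$.

Work with $W=\Sigma_{\cS\cS}^{-1/2}Z_{\cS}$. In these coordinates, let $\vartheta$ be the population minimizer, $H$ the population Hessian at $\vartheta$, and $\ell$ the negative log partial likelihood divided by $n$. By Lemmas \ref{l:fit} and \ref{l:hess}, $\|\vartheta\|_2\le M$ and the eigenvalues of $H$ lie in $[c,M]$. For deterministic unit vectors $x$ and $y$,
\[
x^{\rT}\nabla\ell(\vartheta)=\mE_n[\delta\{\widehat f_x(X)-x^{\rT}W\}],\qquad
x^{\rT}\nabla^2\ell(\vartheta)y=\mE_n[\delta\,\widehat f_{xy}(X)].
\]
Here $\widehat f_x(t)$ is the mean of $x^{\rT}W_i$, and $\widehat f_{xy}(t)$ is the covariance of $x^{\rT}W_i$ and $y^{\rT}W_i$, under weights proportional to $I[X_i\ge t]\exp(\vartheta^{\rT}W_i)$.

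By Condition \ref{c:cens} and the proof of Lemma \ref{l:hess}, $\mE\{I[X\ge t]\exp(\vartheta^{\rT}W)\}\ge c$ on $[0,\tau]$. So \eqref{eq:EP} shows that $\widehat f_x$ and $\widehat f_{xy}$ differ from their bounded population versions by $\prec n^{-1/2}$, uniformly on $[0,\tau]$. Substituting those versions and applying \eqref{eq:EP} again at $t=0$, we obtain
\begin{equation}\label{eq:entry}
x^{\rT}\nabla\ell(\vartheta)\prec n^{-1/2},\qquad x^{\rT}\{\nabla^2\ell(\vartheta)-H\}y\prec n^{-1/2}.
\end{equation}
Summing squares over an orthonormal basis gives
\begin{gather*}
\|\nabla\ell(\vartheta)\|_2\prec\sqrt{m/n},\qquad \|\{\nabla^2\ell(\vartheta)-H\}y\|_2\prec\sqrt{m/n},\\
\|\nabla^2\ell(\vartheta)-H\|_{\mathrm{op}}\prec m/\sqrt n,\qquad \max_i\|W_i\|_2\prec\sqrt m .
\end{gather*}

Take $\epsilon'=(1/2-\nu)/4$ and consider the ball $\|v\|_2\le n^{\epsilon'}\sqrt{m/n}$. The following statements hold outside an event of probability smaller than any power of $n$. The eigenvalues of $\nabla^2\ell(\vartheta)$ lie in $[c/2,2M]$. Throughout the ball, $\max_i|v^{\rT}W_i|\le1$. Moving from $\vartheta$ to $\vartheta+v$ then changes each normalized weight, and hence each weighted variance, by a factor between $e^{-2}$ and $e^2$. Thus $\ell(\vartheta+v)$ is strongly convex on the ball, with bounded Hessian. Its gradient at the center is of smaller order than the radius. It therefore has an interior minimizer $\widehat v$, which is the unique global minimizer, and $\|\widehat v\|_2\prec\sqrt{m/n}$.

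For a deterministic $x$ of bounded norm put $y=H^{-1}x$. Taylor's formula for the scalar function $y^{\rT}\nabla\ell$ gives, at an intermediate point $\tilde\vartheta$,
\[
-x^{\rT}\widehat v=y^{\rT}\nabla\ell(\vartheta)+y^{\rT}\{\nabla^2\ell(\vartheta)-H\}\widehat v+\tfrac12\nabla^3\ell(\tilde\vartheta)[y,\widehat v,\widehat v].
\]
The first term is $\prec n^{-1/2}$ by \eqref{eq:entry}, and the second is $\prec m/n$. The third derivative is an average of weighted third central moments. Its absolute value is thus at most
\[
2\max_i|y^{\rT}W_i|\;\widehat v^{\rT}\nabla^2\ell(\tilde\vartheta)\widehat v\prec m/n .
\]
Hence $x^{\rT}\widehat v\prec n^{-1/2}$. To finish, take for $x$ the column of $\Sigma_{\cS\cS}^{-1/2}$ indexed by $j$, whose norm is at most $\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sample}]
Condition on $\cN$ and the positions, and apply Lemma \ref{l:est} with $\epsilon=(1/2-\kappa)/2$. For large $n$, each $j\notin\cC$ satisfies $|\widehat\beta_j-\beta_j|\le c_1\theta/4$ with probability at least $1-1/n$. Since $\mP(\cE^c)+1/n\le3/q$,
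\[
\FP\le\frac3q+\mP_*(|\beta_{J_0}|\ge c_1\theta/4),\qquad
\FN_k\le\frac3q+\mP_*(\beta_{J_k}/a_k<c_1)\quad\text{if }|a_k|\ge\theta .
\]
Parts 1 and 2 follow from Theorems \ref{t:null} and \ref{t:active}, because $\theta\le\|a\|_2$. For part 3, use $\|a\|_2^2\le4w\theta^2$ and $\FNany\le\sum_k\FN_k$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

Write $\eta=\alpha^{\rT}Z$. The outcome depends on $Z$ only through $\eta$. Given the seed, the probability that a local rule retains $j$ therefore depends only on $j$ and on the joint law of $(Z_{\cN},Z_j,\eta)$.

\begin{proof}[Proof of part 1]
Put $\rho=a_k/\|a\|_2$. We may assume that $|\rho|\le1/8$, since otherwise the bound is negative. For now, draw the loadings $g_j$ independently from $N(0,I_d/d)$. Let $h=\sum_la_lg_{J_l}/\|a\|_2$, which has the same law.

Condition on the seed and on $\cE$. Each of $J_0$ and $J_k$ is then uniform on $\cP\setminus\cN$. Fix $j\notin\cN$, and let $G$ be the Gram matrix of the vectors $(g_i)_{i\in\cN}$, $g_j$ and $h$. There are two cases to compare.
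\begin{itemize}
\item Given $J_0=j$, these vectors are independent, and $(Z_{\cN},Z_j,\eta/\|a\|_2)$ has covariance matrix $G+I_{q+2}$.
\item Given $J_k=j$, corresponding coordinates of $g_j$ and $h$ have correlation $\rho$, and the pair is independent of $(g_i)_{i\in\cN}$. The covariance matrix is $G+I_{q+2}$ with $\rho$ added to the two entries $g_j^{\rT}h$.
\end{itemize}
We bound the total variation distance between the laws of these two random matrices in two steps.

First remove the correlation between $g_j$ and $h$. The Kullback--Leibler divergence is $-\frac d2\log(1-\rho^2)\le d\rho^2$. By Pinsker's inequality this step costs at most $|\rho|\sqrt d$.

Next remove the added $\rho$. Let $g_j^\perp$ and $h^\perp$ be the components orthogonal to the span of $(g_i)_{i\in\cN}$. They lie in a space of dimension $q+4$. Condition on $(g_i)_{i\in\cN}$, $h$, $g_j-g_j^\perp$ and $\|g_j^\perp\|_2$. This fixes every entry of $G$ except
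\[
g_j^{\rT}h=\text{constant}+\|g_j^\perp\|_2\|h^\perp\|_2\,\xi ,
\]
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{q+4}$. The density of $\xi$ is unimodal and at most $\sqrt d$. Translating $\xi$ by $x$ therefore changes its law by at most $|x|\sqrt d$ in total variation. Also
\[
\mE\|g_j^\perp\|_2^{-2}=\mE\|h^\perp\|_2^{-2}=d/(q+2)=2 .
\]
By the Cauchy--Schwarz inequality this step costs at most $2|\rho|\sqrt d$.

The total is $3|\rho|\sqrt d\le8|\rho|\sqrt q$. Averaging over $j$, the seed and the loadings gives
\[
\mP_*(J_k\in\hM)\le\mP_*(J_0\in\hM)+8|\rho|\sqrt q .
\]
So the average of $\FP+\FN_k$ over the loadings is at least $1-8|\rho|\sqrt q-2/q$.

Finally, replace each loading of norm above $3$ by zero. By the chi-square Chernoff bound, a given loading is replaced with probability at most $(9e^{-8})^{d/2}\le e^{-5(q+2)}$. Each of the two error events involves at most $2q+1$ loadings. The average therefore changes by at most $2(2q+1)e^{-5(q+2)}\le1/q$. Some realization of the modified loadings attains at least this average.
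\end{proof}

\begin{proof}[Proof of part 2]
Let $r=\lfloor p/d\rfloor$, so that $r\ge2$ and $2p/3\le dr\le p$. Call $(k,l)$ a pair if $a_k=\theta$ and $a_l=-2\theta$. Let $B_{kl}$ be the event that $J_k$ and $J_l$ lie in one cluster, and that this cluster contains no other active variable and no member of $\cN$.

Fix a pair. Let $\omega$ consist of the seed and the positions of the other $w-2$ effects. Call a cluster free if it contains none of those effects and no member of $\cN$. The number $f$ of free clusters is at least $d/2+2$, so
\begin{equation}\label{eq:B}
\mP(B_{kl}\mid\omega)\ge\frac{fr(r-1)}{p^2}\ge\frac1{9d}.
\end{equation}

Given $\omega$ and $B_{kl}$, the law of $(Z_{\cN},\eta)$ does not depend on where the pair lies. Let $\phi_j$ be the probability that the rule retains $j$ when $(Z_{\cN},\eta)$ has this law and $Z_j$ is an independent $N(0,2)$ variable. Let $\bar\phi$ be the average of $\phi_j$ over the candidates in free clusters.

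On $B_{kl}$, the variable $Z_{J_k}$ has covariance $2\theta-2\theta=0$ with $\eta$, and covariance zero with $Z_{\cN}$. It is therefore independent of $(Z_{\cN},\eta)$. Its position is uniform over the free clusters, so
\[
\mP(J_k\in\hM\mid\omega,B_{kl})=\bar\phi .
\]
With conditional probability at least $(f-1)r/p\ge1/3$, the index $J_0$ lies in a free cluster other than that of the pair. In that case $Z_{J_0}$ is independent of $(Z_{\cN},\eta)$, and by symmetry $J_0$ is uniform over the free clusters. Hence $\mP(J_0\in\hM\mid\omega,B_{kl})\ge\bar\phi/3$, and
\begin{equation}\label{eq:trade}
\mP(J_k\notin\hM\cup\cN\mid\omega,B_{kl})+3\,\mP(J_0\in\hM\mid\omega,B_{kl})\ge1 .
\end{equation}

The events $B_{1l}$ are disjoint, and there are at least $w/3$ of them. By \eqref{eq:B} and \eqref{eq:trade}, $\FN_1+3\FP\ge w/(27d)$. This gives the first bound.

For the second bound, let $N$ be the number of events $B_{kl}$ that occur. Order the pairs, and partition $\{N>0\}$ according to the first pair whose event occurs. On $B_{kl}$, no other pair sharing an index with $(k,l)$ can occur, and the events of all remaining pairs are determined by $\omega$. So \eqref{eq:trade} can be integrated over each cell of the partition, which gives
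\[
\FNany+3\FP\ge\mP(N>0).
\]
There are at least $w^2/6$ pairs, so $\mE N\ge w^2/(54d)$. For two pairs with no common index, \eqref{eq:B} gives
\[
\mP(B_{kl}\cap B_{k'l'})\le\frac{r-1}{p-1}\cdot\frac{r-1}{p-3}\le\frac1{d^2}\le81\,\mP(B_{kl})\mP(B_{k'l'}).
\]
Thus $\mE N^2\le\mE N+81(\mE N)^2$. By the Cauchy--Schwarz inequality,
\[
\mP(N>0)\ge\frac{\mE N}{1+81\,\mE N}\ge\frac{w^2}{108(q+w)+81w^2}\ge\frac{w^2}{189(q+w^2)} .
\]
Dividing by $3$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:strong}}

\begin{proof}
We twice use the fact that if finite convex functions on $\mathbb R^2$ converge pointwise to a function with a unique minimizer, then they eventually have minimizers, and these converge to that minimizer.

\emph{Choice of $\tau$, $x_0$ and $x_1$.} Consider the three-variable model of part 2 with $\sigma=0$. Let $A$ and $A'$ be the signs of the two clusters, and put $W_u=AI[D=u]$ for $u=0,1$. The true linear predictor is $\eta=A+A'I[D=0]$. Fit the working predictor $y_0W_0+y_1W_1$. As $\tau\to0$, the criterion \eqref{eq:L} divided by $\tau$ converges to
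\[
\mE[e^\eta]\log\frac{\cosh y_0+\cosh y_1}2-y_0\mE[W_0e^\eta]-y_1\mE[W_1e^\eta],
\]
where
\[
\mE[W_0e^\eta]=\tfrac12\sinh1\cosh1,\qquad \mE[W_1e^\eta]=\tfrac12\sinh1 .
\]
This function is strictly convex. It tends to infinity with $\|y\|_2$, because $\mE[W_0e^\eta]+\mE[W_1e^\eta]<\mE[e^\eta]$. At its minimizer $y_0$ and $y_1$ are positive, and $\sinh y_0/\sinh y_1=\cosh1$. Since $\sinh(y)/y$ is strictly increasing for $y>0$,
\[
1<y_0/y_1<\cosh1 .
\]
Moreover, $\mE[W_0\delta]/\mE[W_1\delta]\to\cosh1$ as $\tau\to0$. We can therefore fix $\tau>0$ so small that the minimizer $(x_0,x_1)$ at this $\tau$, which is unique by strict convexity, satisfies
\begin{equation}\label{eq:x}
x_0\ne x_1,\qquad \mE[(x_1W_0-x_0W_1)\delta]\ne0 .
\end{equation}

\emph{Choice of $\sigma$ and $s$.} For $\sigma\ge0$ and $s\in[-1,1]$, let $\beta_1(\sigma,s)$ be the coefficient of $Z_1$ in the fit on $(Z_1,Z_3)$. At $\sigma=0$,
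\[
Z_1=W_0+W_1,\qquad Z_3=x_0W_0+x_1W_1+sZ_1 .
\]
By \eqref{eq:x} these variables span the same space as $W_0$ and $W_1$. The unique fitted predictor is thus $Z_3-sZ_1$, and $\beta_1(0,s)=-s$. For $\sigma>0$ the minimizer is unique by Lemma \ref{l:fit}, whose conditions are checked below. The criterion is continuous in $(\sigma,s)$, so $\beta_1(\sigma,s)$ is continuous. By the intermediate value theorem, each small $\sigma>0$ has a root $s(\sigma)$ of $\beta_1(\sigma,s)=0$. By uniform continuity, $s(\sigma)\to0$ as $\sigma\to0$.

At $\sigma=s=0$, the residual of $Z_1$ after linear regression on $Z_3$ is a nonzero multiple of $x_1W_0-x_0W_1$. By \eqref{eq:x} it has nonzero covariance with $\delta$. The variable $Z_2$ is uncorrelated with $Z_3$, and $\mE[Z_2\delta]>0$ because the event probability increases strictly with $\eta$. By continuity, both partial covariances remain nonzero at $(\sigma,s(\sigma))$ for small $\sigma>0$. Fix such a $\sigma$ and put $s=s(\sigma)$. This proves part 2.

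\emph{The conditions.} For any $\sigma>0$, the covariates of Example 3 are bounded uniformly in $q$, and the smallest eigenvalue of $\Sigma$ is at least $\sigma^2$. Given $D$, a linear form $v^{\rT}Z$ is a weighted sum of independent signs, with variance at most $2\|v\|_\Sigma^2$. Hence $\mE\exp(v^{\rT}Z)\le\exp(\|v\|_\Sigma^2)$. Conditions \ref{c:Z}--\ref{c:cens} therefore hold with a constant $K$ that does not depend on $q$ or $p$.

\emph{Proof of part 1.} Consider the event on which all of the following hold.
\begin{itemize}
\item The index $J_1$ has type I, and $J_2$ has type II and lies in another cluster.
\item Exactly one member of $\cN$ lies in the cluster of $J_1$, and it has type III.
\item No member of $\cN$ lies in the cluster of $J_2$.
\end{itemize}
As $p\to\infty$ with $q$ fixed, the probability of this event tends to
\[
\frac19\Big(1-\frac1{2q}\Big)\cdot\frac{q}{6q}\Big(1-\frac1q\Big)^{q-1}\ge\frac1{72e}>\frac1{200}.
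\]
On this event, the two active variables and the type III variable form the model of part 2. Every other member of $\cN$ has conditional mean zero given these three. By \eqref{eq:L}, the derivative of $L_\alpha$ in each of those other coordinates vanishes at the two-variable solution. By convexity and uniqueness, that solution is also the solution on $\cN\cup\{J_1\}$. Hence $\beta_{J_1}=0$. The bound on $\FN_1$ follows from Lemma \ref{l:est} with $\epsilon=(1/2-\kappa)/2$.
\end{proof}

\end{document}
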